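# ESTIMATING KRONECKER PRODUCT EXPANSION COVARIANCES WHEN THE POSITIONS OF THE MISSES ARE UNKNOWN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a $d\times d$ Gaussian covariance matrix that is a sum of $r$ Kronecker products. Each sample loses entries at random, and only the shortened vector is observed. We construct estimators for this problem and prove lower bounds that determine the exponent of its sample complexity up to logarithmic factors. The bounds match for every fixed $r$, and uniformly in $r$ when the factors have equal size. In the latter case, one Kronecker product can be learned from polynomially many samples if and only if the expected number of misses per sample is $O(\sqrt d\log d)$. With two products this threshold drops to $O(\log d)$, as for an unstructured matrix. At a constant rate of misses, $\exp(\tilde\Theta(r\sqrt d))$ samples are necessary and sufficient for $r\le\sqrt d$. The main tool is a Remez-type inequality that bounds a Kronecker product expansion by its low-pass part.

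***Index Terms***— covariance estimation, Kronecker product, missing data, deletion channel, Remez inequality

## 1. INTRODUCTION

Sums of Kronecker products (KPs) model the covariance of data with two indices, such as space and time. The permuted rank-penalized least-squares method [14] estimates a sum of $r$ KPs, with factors of sizes $d_1$ and $d_2$, with square error (SE) of order about $r(d_1^2+d_2^2)/n$. Zamanighomi, Wang and Giannakis [16] extended it to data with misses, under the explicit assumption that the positions of the misses are known. This assumption also underlies [10] and recent work on value-dependent misses [15].

The assumption fails when an array is read out as a stream and entries are dropped without notice, because each miss shifts all later entries. Such deletions have been studied for known linear measurements [7]. They are also the subject of trace reconstruction, where one fixed binary string is observed repeatedly [4, 12] and quasipolynomially many traces are now known to suffice [2]. A matrix version deletes whole rows and columns [9]. The closest model is that of Rivkin, Valiant and Valiant [13], who draw $d$ fresh independent bits for each trace and show that learning their means takes $2^{\Omega(\sqrt d)}$ traces. We know of no treatment of KP covariances under deletions.

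In this paper, we ask how much KP structure helps when each entry is deleted with probability $\epsilon$ and the positions are unknown. We show that the logarithm of the sample complexity is governed by

$$
\Lambda_1=\epsilon\Big(d_2+\frac{d_1}{d_2}\Big),\qquad
\Lambda_r=\min\Big\{\epsilon d,\ rd_2+\epsilon r^2\frac{d_1}{d_2}\Big\}\quad(r\ge2),
\tag{1}
$$

where $d=d_1d_2$. Corollary 1 gives the precise statement. For comparison, waiting for complete samples costs $e^{\Theta(\epsilon d)}$.

*Notation:* Entries are indexed from zero. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean or spectral norm and the Frobenius norm. Positive absolute constants $c,C$ may change between occurrences, and $\tilde\Theta$ hides powers of $\log d$. For a matrix $\mathbf X$ and $0<\vartheta\le\pi$, put

$$
F_{\mathbf X}(z,w)=\sum_{s,s'}\mathbf X(s,s')z^sw^{s'},\qquad
\|\mathbf X\|_\vartheta^2=\frac1{4\pi^2}\int_{[-\vartheta,\vartheta]^2}|F_{\mathbf X}(e^{\mathrm i\alpha},e^{\mathrm i\beta})|^2\,d\alpha\,d\beta .
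$$

This low-pass norm satisfies $\|\mathbf X\|_\vartheta\le\|\mathbf X\|_\pi=\|\mathbf X\|_F$. We write $|f|_\vartheta$ for the maximum modulus of a polynomial $f$ when each variable ranges over $\{e^{\mathrm i\alpha}:|\alpha|\le\vartheta\}$.

## 2. SYSTEM MODEL

Let $d_1,d_2\ge2$. Let $\mathcal K_r$ be the compact set of symmetric matrices

$$
\boldsymbol\Sigma_0=\sum_{k=1}^r\mathbf A_k\otimes\mathbf B_k,\qquad \tfrac12\mathbf I\preceq\boldsymbol\Sigma_0\preceq2\mathbf I,
$$

with $\mathbf A_k\in\mathbb R^{d_1\times d_1}$ and $\mathbf B_k\in\mathbb R^{d_2\times d_2}$. Draw $\mathbf x_1,\dots,\mathbf x_n$ independently from $N(\mathbf 0,\boldsymbol\Sigma_0)$. Delete each entry, independently of everything else, with known probability $\epsilon\le1/4$. We observe the vectors $\mathbf y_t$ of surviving entries, in their original order.

Let $n_r$ be the least $n\ge1$ for which some estimator has SE $\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma_0\|_F^2\le1$ with probability at least $2/3$, for every $\boldsymbol\Sigma_0\in\mathcal K_r$.

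The entrywise reweighting of [16] is no longer available. We replace it by a generating-function identity of the kind used in [3, 4, 12]. Set $\rho=1-\epsilon$ and $\phi(z)=(z-\epsilon)/\rho$, and define

$$
G_{\mathbf y}(z,w)=\frac1\rho\sum_a\mathbf y(a)^2\phi(zw)^a
+\frac1{\rho^2}\sum_{a<b}\mathbf y(a)\mathbf y(b)\phi(zw)^a\big[w\phi(w)^{b-a-1}+z\phi(z)^{b-a-1}\big].
$$

Let $\hat{\boldsymbol\Sigma}_n$ be the symmetric $d\times d$ coefficient matrix of $n^{-1}\sum_tG_{\mathbf y_t}$, and let $\mathbf D_n=\hat{\boldsymbol\Sigma}_n-\boldsymbol\Sigma_0$.

This estimator is unbiased. Given that entries $s<s'$ survive, their new positions $a<b$ have $a\sim\mathrm{Bin}(s,\rho)$ and $b-a-1\sim\mathrm{Bin}(s'-s-1,\rho)$, independently. Since $\mathbb E\,\phi(z)^{\mathrm{Bin}(k,\rho)}=z^k$, the pair contributes $\boldsymbol\Sigma_0(s,s')(z^sw^{s'}+z^{s'}w^s)$ to $\mathbb EG_{\mathbf y}$. Diagonal terms are treated in the same way.

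If $\phi(z)$, $\phi(w)$ and $\phi(zw)$ have modulus at most $\kappa$, where $\kappa\ge1$, then $|G_{\mathbf y}|\le2\kappa^d(\sum_s|\mathbf x(s)|)^2$. Hence $\mathbb E|F_{\mathbf D_n}(z,w)|^2\le48d^4\kappa^{2d}/n$. On the unit circle,
$$|\phi(e^{\mathrm i\alpha})|^2=1+2\epsilon\rho^{-2}(1-\cos\alpha)\le e^{2\epsilon\alpha^2}.$$
On $|z|=|w|=1-2\epsilon$ we may take $\kappa=1$ and use Cauchy's formula. These two choices give

$$
\mathbb E\|\mathbf D_n\|_\vartheta^2\le\frac{48d^4}{n}e^{8\epsilon d\vartheta^2},\qquad
\mathbb E\,\mathbf D_n(s,s')^2\le\frac{48d^4}{n}e^{6\epsilon(s+s')}.
\tag{2}
$$

Thus low frequencies and leading entries are estimated well. We fit the KP model to the low frequencies:

$$
\text{(P1)}\qquad \hat{\boldsymbol\Sigma}_n^\vartheta\in\arg\min_{\boldsymbol\Sigma\in\mathcal K_r}\|\hat{\boldsymbol\Sigma}_n-\boldsymbol\Sigma\|_\vartheta .
$$

## 3. LOW-PASS NORM BOUND

In this section, we show that a narrow band of frequencies determines a KP expansion, and we bound the amplification of errors. Write $q=d_2$ and $\omega=e^{2\pi\mathrm i/q}$.

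**Theorem 1.** *Let $\mathbf X$ be a sum of $R$ KPs, and let $\vartheta=\min(\pi,2\pi R/d_2)$. Then*

$$
\|\mathbf X\|_F\le d^{\,CRd_2}\|\mathbf X\|_\vartheta .
\tag{3}
$$

No condition is imposed on the factors, and the exponent is optimal in general. Indeed, for $R\le d_1$, the matrix with $F_{\mathbf X}=(1-z)^{Rd_2-1}$ is a sum of $R$ KPs with $\|\mathbf X\|_F\ge1$ and $\|\mathbf X\|_\vartheta\le\vartheta^{Rd_2-1}$. For large $d_1=d_2$ and $R\le\sqrt{d_2}$, this matches (3) up to the value of $C$.

The proof rests on the following lemma. The matrix in it is the folded Wronskian, whose determinant is known to be a nonzero polynomial [6]; see also [5]. We need a quantitative form of that fact.

**Lemma 1.** *Let $b_1,\dots,b_R$ be complex polynomials of degree less than $q$ with orthonormal coefficient vectors. Put $\mathbf W(z)=[b_k(\omega^lz)]_{0\le l<R,\,1\le k\le R}$. There is $\tau\in[0,1]$ such that $\|\mathbf W(z)^{-1}\|\le q^{CRq}$ whenever $|z|=e^\tau$.*

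*Proof.* Note that $R\le q$. Let $\mathbf e(z)=(b_1(z),\dots,b_R(z))^T$. For $|z|=e^\tau\ge1$ and any unit vector $\mathbf v$, Bessel's inequality and Parseval's identity give

$$
\|\mathbf e(z)\|\le\sqrt q\,e^{q\tau},\qquad \max_{0\le l<q}|\langle\mathbf e(\omega^lz),\mathbf v\rangle|\ge1.
\tag{4}
$$

For $0\le j\le R$, let $U_j(z)$ be the span of $\mathbf e(z),\dots,\mathbf e(\omega^{j-1}z)$. Let $\Phi_j(z)$ be the norm of their exterior product, with $\Phi_0=1$.

Change to a basis of $\operatorname{span}(b_k)$ with distinct degrees. The leading coefficient of $\det\mathbf W$ is then a nonzero multiple of a Vandermonde determinant in distinct powers of $\omega$. So, apart from finitely many $\tau$, no $\Phi_j$ vanishes on $|z|=e^\tau$. We ignore the exceptional radii.

*Step 1: variation on circles.* On $|z|=e^\tau$, let $H_j(\tau)$ be the mean of $\log\Phi_j$, and let $O_j(\tau)$ be its maximum minus its minimum. Let $S_j(\tau)$ be the maximum of $|\log\Phi_j(\omega z)-\log\Phi_j(z)|$. We claim that

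$$
H_j\text{ is }jq\text{-Lipschitz},\qquad \int_{\mathbb R}O_j\le Cjq,\qquad\int_{\mathbb R}S_j\le Cj\log q .
\tag{5}
$$

The last bound is an elementary relative of the difference lemma in [1].

For a standard complex Gaussian vector $\boldsymbol\xi$, the quantity $\log\|\mathbf u\|-\mathbb E\log|\langle\mathbf u,\boldsymbol\xi\rangle|$ does not depend on $\mathbf u\neq\mathbf 0$. Hence, up to a constant, $\log\Phi_j$ is an average of functions $\log|P|$ with $\deg P\le jq$. By factorization and subadditivity, it suffices to examine $\log|z-\zeta|$.

Its mean is $\max(\tau,\log|\zeta|)$, which is 1-Lipschitz. If $\zeta=0$, the other two quantities vanish. Otherwise put $u=|\tau-\log|\zeta||$. They are then at most $\log(1+a/(e^u-1))$, with $a=2$ and $a=|\omega-1|$, respectively. Now (5) follows from $4/q\le|\omega-1|\le2\pi/q$ and

$$
\int_0^\infty\log\Big(1+\frac a{e^u-1}\Big)du\le Ca\log\frac4a\qquad(0<a\le2).
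$$

*Step 2: the subspaces must turn.* For $0\le j<R$, let $\mathbf f_j(z)$ be the component of $\mathbf e(\omega^jz)$ orthogonal to $U_j(z)$. Then $\|\mathbf f_j(z)\|=\Phi_{j+1}(z)/\Phi_j(z)$. For $j\ge1$, it is also the component of $\mathbf f_{j-1}(\omega z)$ orthogonal to $U_j(z)$, so

$$
\sigma_j(z):=\frac{\|\mathbf f_j(z)\|}{\|\mathbf f_{j-1}(\omega z)\|}
=\frac{\Phi_{j+1}(z)\Phi_{j-1}(\omega z)}{\Phi_j(z)\Phi_j(\omega z)}\le1 .
$$

The space $U_j(\omega z)$ is the orthogonal sum of $U_{j-1}(\omega z)\subset U_j(z)$ and the line through $\mathbf f_{j-1}(\omega z)$. Therefore, for a unit vector in $U_j(\omega z)$, the component orthogonal to $U_j(z)$ lies in $U_{j+1}(z)$ and has norm at most $\sigma_j(z)$. Writing $\Pi_j(z)$ for the orthogonal projection onto $U_j(z)$, we obtain

$$
\|\Pi_j(\omega z)\mathbf v\|\le\|\Pi_j(z)\mathbf v\|+\sigma_j(z)\|\Pi_{j+1}(z)\mathbf v\| .
\tag{6}
$$

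Fix $z$ with $|z|=e^\tau\ge1$ and a unit vector $\mathbf v\perp U_{R-1}(z)$. Put $m_j=\max_l\|\Pi_j(\omega^lz)\mathbf v\|$. Let $\mu_j(\tau)\ge0$ be the minimum of $-\log\sigma_j$ on the circle. Since $\Pi_j(z)\mathbf v=\mathbf 0$ for $j<R$, iterating (6) gives $m_j\le qe^{-\mu_j}m_{j+1}$. Also $m_R=1$, and $m_1\ge q^{-1/2}e^{-q\tau}$ by (4). Thus

$$
\sum_{j=1}^{R-1}\mu_j(\tau)\le q\tau+R\log q\qquad(\tau\ge0).
\tag{7}
$$

*Step 3: from minima to means.* The mean of $-\log\sigma_j$ on the circle is $\lambda_j=2H_j-H_{j-1}-H_{j+1}$. It satisfies

$$
0\le\lambda_j\le\mu_j+O_{j-1}+2O_j+O_{j+1}.
\tag{8}
$$

Summing (8) directly would cost $R^2q$. We avoid this loss by averaging $K$ consecutive levels over a range of $\tau$ of length $K$.

Set $H_j=jH_1$ for $j<0$, so that $\lambda_j=0$ for $j\le0$. For a power of two $K$ with $1\le K<2R$, summation by parts gives

$$
T_K:=\sum_{j<R}\Big(1-\frac{|R-K-j|}{K}\Big)_+\lambda_j=\frac{2H_{R-K}-H_R-H_{R-2K}}K .
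$$

By (5), $T_K$ is $(6Rq/K)$-Lipschitz. Its weights are at most one and sum to $K$. So (5), (7) and (8) yield, for $\tau\in[0,1]$,

$$
T_K(\tau)\le6Rq+\frac1K\int_0^KT_K\le6Rq+qK+R\log q+CRq\le CRq .
$$

Each $j\in\{1,\dots,R-1\}$ has weight at least $1/2$ in the $T_K$ with $K/2<R-j\le K$. Consequently,

$$
H_1-(H_R-H_{R-1})=\sum_{j=1}^{R-1}\lambda_j\le CRq\log(2R)\quad\text{on }[0,1].
\tag{9}
$$

*Step 4: inversion.* By (5), we can fix $\tau\in[0,1]$ with
$$O_1+O_{R-1}+O_R+\sum_{j=1}^{R}S_j\le CRq\log q.$$
By (4), $H_1\ge-O_1$. Then (9) gives $\|\mathbf f_{R-1}\|\ge q^{-CRq}$ on the entire circle. Since $\sigma_j\le1$, the same bound holds for every $\mathbf f_j$.

Let $\mathbf g_j(z)$ be the component of $\mathbf e(z)$ orthogonal to $U_j(\omega z)$, so that $\|\mathbf g_j(z)\|=\Phi_{j+1}(z)/\Phi_j(\omega z)$. As in Levinson's lattice recursion,

$$
\mathbf f_j(z)=\mathbf f_{j-1}(\omega z)-\gamma\,\mathbf g_{j-1}(z),\qquad
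\mathbf g_j(z)=\mathbf g_{j-1}(z)-\gamma'\,\mathbf f_{j-1}(\omega z),
$$

where the subtracted terms are orthogonal projections. The norms of $\mathbf f_{j-1}(\omega z)$ and $\mathbf g_{j-1}(z)$ have ratio $\Phi_j(\omega z)/\Phi_j(z)$. Hence $|\gamma|,|\gamma'|\le e^{S_j}$.

By induction, $\mathbf f_j(z)$ is a combination of $\mathbf e(z),\dots,\mathbf e(\omega^jz)$ whose coefficients have total modulus at most $\prod_{i=1}^j(1+e^{S_i})\le q^{CRq}$. Expanding any $\mathbf v$ in the orthogonal basis $\{\mathbf f_j(z)\}$ gives
$$\|\mathbf v\|\le q^{CRq}\max_{l<R}|\langle\mathbf e(\omega^lz),\mathbf v\rangle|,$$
which is the claim. ∎

*Proof of Theorem 1.* We may assume $\vartheta=2\pi R/q<\pi$. First consider $f(z)=\sum_{k\le R}a_k(z^q)b_k(z)$ with $\deg a_k<d_1$ and $\deg b_k<q$. We show that

$$
|f|_\pi\le d^{CRq}|f|_\vartheta .
\tag{10}
$$

After a change of basis, possibly reducing $R$, the $b_k$ are orthonormal. Let $P=\det\mathbf W$, which has degree at most $Rq$. Its maximum modulus on $|z|=e^\tau$ is at most $e^{Rq}|P|_\pi$. Lemma 1 and the maximum principle therefore give

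$$
\max_{|z|=1}\|\operatorname{adj}\mathbf W(z)\|\le q^{CRq}|P|_\pi .
$$

Let $\mathbf a=(a_1,\dots,a_R)^T$ attain its maximal norm $a_*$ on the unit circle at $e^{\mathrm i\alpha}$, where $|\alpha|\le\pi$. By Bernstein's inequality, $\|\mathbf a(z^q)\|\ge a_*/2$ on the arc of length $1/d$ centered at $e^{\mathrm i\alpha/q}$.

Turán's lemma [11] states that $|P|_\pi$ is at most $(C/\ell)^{\deg P}$ times the maximum of $|P|$ on any arc of length $\ell$. So our arc contains a point $z$ with $\|\mathbf W(z)^{-1}\|\le d^{CRq}$. Now

$$
\mathbf W(z)\mathbf a(z^q)=\big(f(\omega^lz)\big)_{0\le l<R},
$$

and all these points have argument in $[-\vartheta,\vartheta]$. Hence $a_*\le d^{CRq}|f|_\vartheta$. Since $|f|_\pi\le\sqrt q\,a_*$, this proves (10).

Because $F_{\mathbf A\otimes\mathbf B}(z,w)=F_{\mathbf A}(z^q,w^q)F_{\mathbf B}(z,w)$, we may apply (10) to $F_{\mathbf X}$ in each variable in turn. This gives $|F_{\mathbf X}|_\pi\le d^{CRq}|F_{\mathbf X}|_\vartheta$.

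Finally, for any $d\times d$ matrix $\mathbf X$, any $\vartheta\ge1/d$ and any $0<\kappa\le1$,

$$
|F_{\mathbf X}|_\vartheta\ge\kappa|F_{\mathbf X}|_\pi\quad\Longrightarrow\quad\|\mathbf X\|_\vartheta\ge\frac{\kappa^2}{16\pi d}\|\mathbf X\|_F .
\tag{11}
$$

Indeed, Bernstein's inequality gives $|F_{\mathbf X}|\ge\kappa|F_{\mathbf X}|_\pi/2$ on a square of side $\kappa/(4d)$ inside $[-\vartheta,\vartheta]^2$, and $|F_{\mathbf X}|_\pi\ge\|\mathbf X\|_F$. This proves (3). ∎

## 4. SE BOUNDS

We now combine Theorem 1 with the variance bounds (2).

**Theorem 2.** *For $\boldsymbol\Sigma_0\in\mathcal K_r$ and $\vartheta=\min(\pi,4\pi r/d_2)$, the solution of (P1) satisfies*

$$
\mathbb E\|\hat{\boldsymbol\Sigma}_n^\vartheta-\boldsymbol\Sigma_0\|_F^2\le\frac1n\exp\Big(Crd_2\log d+C\epsilon r^2\frac{d_1}{d_2}\Big).
$$

*For $\vartheta=\pi$, the expected SE is at most $d^Ce^{C\epsilon d}/n$.*

*Proof.* By optimality, $\|\hat{\boldsymbol\Sigma}_n^\vartheta-\boldsymbol\Sigma_0\|_\vartheta\le2\|\mathbf D_n\|_\vartheta$. The difference is a sum of $2r$ KPs, so Theorem 1 and (2) give the first claim. The second follows from (2) alone. ∎

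The term $rd_2\log d$ does not decrease with $\epsilon$. For a single KP, positive definiteness lets us remove it. Let $\hat{\mathbf B}$ be the leading $d_2\times d_2$ block of $\hat{\boldsymbol\Sigma}_n$, and solve the linear least-squares problem

$$
\text{(P2)}\qquad\hat{\mathbf A}\in\arg\min_{\mathbf X\in\mathbb R^{d_1\times d_1}}\|\hat{\boldsymbol\Sigma}_n-\mathbf X\otimes\hat{\mathbf B}\|_{\pi/d_2}.
$$

**Theorem 3.** *Let $\boldsymbol\Sigma_0\in\mathcal K_1$ and $\eta,\delta\in(0,1]$. If $n\ge d^Ce^{C\Lambda_1}/(\eta^2\delta)$, then $\|\hat{\mathbf A}\otimes\hat{\mathbf B}-\boldsymbol\Sigma_0\|_F\le\eta$ with probability at least $1-\delta$.*

*Proof.* Write $\boldsymbol\Sigma_0=\mathbf A\otimes\mathbf B$ with $\mathbf A(0,0)=1$. Then $\mathbf B$ is the leading block of $\boldsymbol\Sigma_0$, so its spectrum lies in $[1/2,2]$. The entries of $\mathbf A$ have modulus at most 4. Put $\vartheta=\pi/q$ and
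$$Z=\|\mathbf D_n\|_\vartheta+\|\hat{\mathbf B}-\mathbf B\|_F.$$
By (2), $\mathbb EZ^2\le d^Ce^{C\Lambda_1}/n$.

Suppose that $Z\le1/4$, so that the spectrum of $\hat{\mathbf B}$ lies in $[1/4,3]$. We claim that

$$
\|\mathbf X\otimes\hat{\mathbf B}\|_F\le d^C\|\mathbf X\otimes\hat{\mathbf B}\|_\vartheta\quad\text{for all }\mathbf X .
\tag{12}
$$

Let $|F_{\mathbf X}|$ attain its maximum over the torus at $(e^{\mathrm i\alpha},e^{\mathrm i\beta})$, with $|\alpha|,|\beta|\le\pi$. By Bernstein's inequality,
$$|F_{\mathbf X}(e^{\mathrm iu\alpha},e^{\mathrm iu\beta})|\ge\tfrac12|F_{\mathbf X}|_\pi\quad\text{for }u\in I:=[1-1/(4\pi d_1),1].$$

The function $\psi(u)=q^{-1}F_{\hat{\mathbf B}}(e^{\mathrm iu\alpha/q},e^{\mathrm iu\beta/q})$ has frequencies in $[-2\pi,2\pi]$. It satisfies $\psi(0)\ge1/4$ and $|\psi|\le3$ on $\mathbb R$. Hence $|\psi^{(20)}|\le3(2\pi)^{20}$.

Interpolate $\psi$ at 20 equally spaced points spanning $I$. The interpolation error at zero is at most $3(2\pi)^{20}/20!<1/8$. The Lagrange basis polynomials have modulus at most $Cd_1^{19}$ there. Thus $\max_I|\psi|\ge cd_1^{-19}$. It follows that $|F_{\mathbf X\otimes\hat{\mathbf B}}|_\vartheta\ge cd_1^{-19}|F_{\mathbf X\otimes\hat{\mathbf B}}|_\pi$, and (11) gives (12).

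By optimality in (P2),

$$
\|(\hat{\mathbf A}-\mathbf A)\otimes\hat{\mathbf B}\|_\vartheta\le2\|\hat{\boldsymbol\Sigma}_n-\mathbf A\otimes\hat{\mathbf B}\|_\vartheta\le8d_1Z .
$$

Together with (12), this gives $\|\hat{\mathbf A}\otimes\hat{\mathbf B}-\boldsymbol\Sigma_0\|_F\le d^CZ$. Markov's inequality completes the proof. ∎

## 5. LOWER BOUNDS

Here, we show that each term of (1) is needed, whatever estimator is used.

**Theorem 4.** *Let $\bar\epsilon=\min(\epsilon,1/\log d)$, and let $r_*$ be the largest divisor of $d_2$ not exceeding $r$. Then*

$$
\log n_r\ge c\bar\epsilon\,(d_2+r_*^2d_1/d_2)-C\log d\qquad(r\ge1),
\tag{13}
$$

$$
\log n_r\ge c\min\{\epsilon d,\ \min(r,d_1)d_2/\log d\}-C\qquad(r\ge2).
\tag{14}
$$

We hide the parity of an alternating profile under a smooth envelope, an idea used for Bernoulli means in [13]. To stay inside $\mathcal K_r$, we need profiles that are compactly supported and constant on blocks. The envelope is the classical cutoff of [8, Sec. 1.3].

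**Lemma 2.** *There is $c_0>0$ with the following property. Consider a window of $M\ge2$ consecutive blocks of $m$ coordinates, with at least $N$ coordinates on each side. Let $k$ be an integer with*

$$
1\le k\le c_0\min\{M/\log M,\ M/m,\ \epsilon N/m^2\}.
$$

*Then there is a diagonal matrix $\boldsymbol\Delta$, zero outside the window and constant on each block, such that*
$$\|\boldsymbol\Delta\|\le\tfrac14,\qquad \|\boldsymbol\Delta\|_F^2\ge\frac{mM}{10\log^2M}>1.$$
*The laws $P_\pm$ of $\mathbf y$ under the covariances $\mathbf I\pm\boldsymbol\Delta$ have total variation distance at most $2^{-k}$.*

*Proof.* We take $c_0$ small, which forces $M$ to be large. Put $\theta=1/\log M$ and $L=M/(32\log M)$. Let $h$ be the convolution of $\theta\mathbf 1_{[3M/8,5M/8]}$ with the uniform densities on $[-L/j,L/j]$, for $1\le j\le k+1$.

The half-widths sum to at most $M/16$. So $h\in C^k$ vanishes outside $[5M/16,11M/16]$ and equals $\theta$ on $[7M/16,9M/16]$. The derivative of the $j$th density has total mass $j/L$, whence

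$$
|h^{(j)}|\le\theta\,j!\,L^{-j}\qquad(0\le j\le k).
\tag{15}
$$

Let $\boldsymbol\Delta$ equal $(-1)^ih(i)$ on block $i$, for $0\le i<M$. The two norm bounds follow.

For real $u$, let $Q_u$ be the law of the survivors of $M$ blocks of independent centered Gaussians, with variance $1+(-1)^ih(i+u)$ on block $i$. Let $N_1,N_2\ge N$ count the coordinates before and after the window. For an integer $0\le u\le k$, move the window $u$ blocks to the right. It still contains the support of $\boldsymbol\Delta$. Therefore

$$
P_{(-1)^u}=\mathcal C\big(\mathrm{Bin}(N_1+um,\rho)\times Q_u\times\mathrm{Bin}(N_2-um,\rho)\big),
\tag{16}
$$

where the Markov kernel $\mathcal C$ pads a vector on the left and right with the given numbers of independent standard normals.

Let $\nabla$ be the forward difference in $u$, and let $\|\cdot\|_1$ be the total mass norm of a signed measure. We bound the differences of each factor of (16) within $0\le u\le k$.

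The $j$th difference of either binomial factor is $\pm\mathrm{Bin}(N',\rho)*(\mathrm{Bin}(m,\rho)-\delta_0)^{*j}$ for some $N'\ge N/2$. Put $\ell=\lfloor N/(2k)\rfloor$. The law $\mathrm{Bin}(\ell,\rho)$ is unimodal, with largest atom at most $C/\sqrt{\epsilon\ell}$. Hence

$$
\|\mathrm{Bin}(\ell,\rho)*(\mathrm{Bin}(m,\rho)-\delta_0)\|_1\le Cm/\sqrt{\epsilon\ell}\le1/10 .
$$

Splitting $j$ copies of $\mathrm{Bin}(\ell,\rho)$ off $\mathrm{Bin}(N',\rho)$ bounds the $j$th difference by $10^{-j}$.

Next, let $p_u$ be the density of the window before deletion. Fix $u$, and replace each $h(i+u+\zeta)$ by its Taylor polynomial of degree $k$ in $\zeta$. This preserves the first $k$ derivatives of $p_{u+\zeta}$ at $\zeta=0$. For complex $|\zeta|\le10k\le L/2$, (15) shows that each variance changes by at most
$$20\theta k/L=640k/M\le1/4.$$
For a complex variance $v$ with $\operatorname{Re}v\ge1/2$,

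$$
\int_{\mathbb R}\big|(2\pi v)^{-1/2}e^{-x^2/(2v)}\big|\,dx=\sqrt{|v|/\operatorname{Re}v}\le e^{(\operatorname{Im}v)^2}.
$$

The complexified product density thus has $L^1$ norm at most $\exp(640^2mk^2/M)\le e^k$. Cauchy's estimate gives
$$\|\partial_u^jp_u\|_1\le e^kj!(10k)^{-j}\le e^k10^{-j}\qquad(j\le k).$$
A $j$th difference is an average of $j$th derivatives, and deletion contracts $\|\cdot\|_1$. So $\|\nabla^jQ_u\|_1\le e^k10^{-j}$.

Apply $\nabla^k$ to (16) at $u=0$. The left side becomes $\pm2^{k-1}(P_+-P_-)$. By the Leibniz rule for differences, the right side has norm at most $e^k(3/10)^k\le1$. Hence $\frac12\|P_+-P_-\|_1\le2^{-k}$. ∎

*Proof of Theorem 4.* Suppose that two members of $\mathcal K_r$ are more than 2 apart in Frobenius norm, and that their one-sample laws have total variation distance $\nu$. A successful estimator distinguishes them, so $n_r\ge1/(3\nu)$. We use three such pairs, each with the largest $k$ allowed by Lemma 2. If no $k\ge1$ is allowed, the corresponding bound is trivial.

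(a) Apply the lemma in dimension $d_2$, with $m=1$ and $M=N=\lfloor d_2/3\rfloor$. Use the matrices $\mathbf I\otimes(\mathbf I\pm\boldsymbol\Delta)\in\mathcal K_1$. A sample concatenates $d_1$ independent shortened vectors, so $\nu\le d_12^{-k}$. Here $k\ge c\bar\epsilon d_2-C$.

(b) Take $m=d_2/r_*$, $M=\lfloor d_1r_*/3\rfloor$ and $N=mM$, and start the window at coordinate $N$. A diagonal matrix that is constant on aligned blocks of length $m$ is a sum of $r_*$ KPs, one for each block position within a segment of length $d_2$. So $\mathbf I\pm\boldsymbol\Delta\in\mathcal K_r$, and $k\ge c\bar\epsilon r_*^2d_1/d_2-C$. Together with (a), this proves (13).

(c) Let $r\ge2$ and $m=1$. If $r\ge d_1$, every diagonal matrix is a sum of $r$ KPs, and we take $M=N=\lfloor d/3\rfloor$. Otherwise take
$$N=\lfloor d_1/3\rfloor d_2\ge d/5,\qquad M=\min(r-1,\lfloor d_1/3\rfloor)\,d_2,$$
and start the window at coordinate $N$. Then $\boldsymbol\Delta$ occupies at most $r-1$ diagonal $d_2\times d_2$ blocks, so $\mathbf I\pm\boldsymbol\Delta\in\mathcal K_r$. In both cases $M\ge c\min(r,d_1)d_2$ and $N\ge cd$, which proves (14). ∎

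The pairs in (a) and (b) are at least $c\sqrt d/\log d$ apart. So (13) also holds when only an SE of $c\|\boldsymbol\Sigma_0\|_F^2/\log^2d$ is required.

**Corollary 1.** *Suppose that $\epsilon rd_1\le d_2^2$, or that $d_2$ has a divisor in $[r/2,r]$. Then*

$$
\frac{c\Lambda_r}{\log d}-C\log d\ \le\ \log n_r\ \le\ C(\Lambda_r+1)\log d .
$$

*Without either condition, the same holds with $c/r^2$ in place of $c$. For $r=1$ and $\epsilon\le1/\log d$,*
$$c\Lambda_1-C\log d\le\log n_1\le C\Lambda_1+C\log d.$$

*Proof.* The upper bounds follow from Theorems 2 and 3 and Markov's inequality. For $r=1$, use (13) and $\bar\epsilon\ge\epsilon/\log d$. For $r\ge2$, we have $\Lambda_r\le\min(\epsilon d,rd_2)+\epsilon r^2d_1/d_2$. Bound (14) accounts for the first term, and (13) accounts for the second up to the factor $(r_*/r)^2$. If $\epsilon rd_1\le d_2^2$, then $\Lambda_r\le2\min(\epsilon d,rd_2)$ and (14) alone suffices. ∎

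For $d_1=d_2=\sqrt d$, Theorems 2–4 give the following table. The quantity $\epsilon d$ is the expected number of misses per sample.

| Model | $n_r$ is polynomial in $d$ if and only if | $\log n_r$ for constant $\epsilon>0$ |
|---|---|---|
| $r=1$ | $\epsilon d=O(\sqrt d\log d)$ | $\tilde\Theta(\sqrt d)$ |
| $2\le r\le\sqrt d$ | $\epsilon d=O(\log d)$ | $\tilde\Theta(r\sqrt d)$ |
| $r\ge\sqrt d$, or unstructured | $\epsilon d=O(\log d)$ | $\tilde\Theta(d)$ |

Unlike the rate in [16], the exponent (1) is not symmetric in $d_1$ and $d_2$, so the readout order of the array matters. For fixed $r$ and $\epsilon>0$, it is smallest when $d_2\asymp d^{1/3}$, where $\log n_r=\tilde\Theta(d^{1/3})$.

## 6. CONCLUSIONS

We have quantified the cost of not knowing the positions of the misses in KP covariance estimation. At a constant rate of misses, a low-pass fit of the KP model reduces the exponent of the sample complexity for square arrays from $d$ to about $r\sqrt d$, and no estimator does substantially better. If only polynomially many samples are available, a single KP tolerates about $\sqrt d$ times as many misses as a worst-case sum of two.

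Two gaps remain. One is the logarithmic factors in Corollary 1. The other is the dependence on a growing $r$ when $\epsilon rd_1\gg d_2^2$ and $d_2$ has no divisor comparable to $r$.
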